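# Finding Zeros of Maximal Monotone Operators from Approximate Proximal Directions Alone

Claude

*Autonomous unpublished manuscript*

Hybrid approximate proximal point methods correct each step by its error vector. We ask what is possible in a real Hilbert space, for a fixed proximal parameter, when only the direction of the step is known, up to an angle $\theta$. For every $\theta<\pi/2$, given a bound on the distance to a zero, a fractional Cesàro mean of the observed directions makes the mean residual of order $N^{-c\cos\theta}$, where $c>0$ is an absolute constant. In infinite dimensions this exponent is optimal for deterministic methods up to an absolute factor, and for affine operators the optimal exponent is exactly $1-2\theta/\pi$. Convergence to a zero has a different threshold. For $\theta<\pi/4$, one deterministic method converges strongly on every solvable problem. For $\theta\ge\pi/4$, every deterministic method fails to converge to a solution of some convex minimization problem in the plane. As an application, we compute saddle points of smooth strongly convex-concave functions from the signs of their partial derivatives.

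## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to2^H$ is a maximal monotone operator with resolvents $J_\lambda=(I+\lambda T)^{-1}$. We seek a solution, assumed to exist, of

$$0\in Tx. \tag{1.1}$$

The proximal point method iterates the resolvents. In practice, one finds instead of $J_{\lambda_n}x_n$ a point $\overline x_n$ with

$$x_n+e_n\in\overline x_n+\lambda_nT\overline x_n,\qquad \|e_n\|\le\eta_n\|x_n-\overline x_n\|. \tag{1.2}$$

Rockafellar [1] took $x_{n+1}=\overline x_n$ with summable tolerances, and Han and He [2] allowed square-summable ones. Solodov and Svaiter [3] showed that a constant tolerance is admissible if $\overline x_n$ is corrected to $\overline x_n-e_n$. Ceng, Liou, and Naraghirad [4] studied anchored and averaged forms of this correction. Their main results contain the following.

**Theorem CLN.** *Let (1.2) hold with $\sup_n\eta_n<1$, and let $u\in H$ and $\{\beta_n\}\subset[0,1]$.*

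(i) *If $\lambda_n\to\infty$, $\beta_n\to0$, and $\sum\beta_n=\infty$, then $x_{n+1}=\beta_nu+(1-\beta_n)(\overline x_n-e_n)$ converges strongly to the zero nearest to $u$ exactly when $e_n\to0$.*

(ii) *If $\liminf\lambda_n>0$ and $\limsup\beta_n<1$, then $x_{n+1}=\beta_nx_n+(1-\beta_n)(\overline x_n-e_n)$ converges weakly to a zero.*

Behind this line of work is the question of how little one needs to know about a proximal step. The corrected methods need a great deal, since $\overline x_n$ and $e_n$ determine an exact point of the graph of $T$.

Several recent works treat unobserved errors. Vasin et al. [5] show that the extragradient method for a $\mu$-strongly monotone, $L$-Lipschitz operator tolerates relative errors of order $\sqrt{\mu/L}$. Le et al. [6] obtain approximate solutions under bounded absolute errors. Both settings provide approximate lengths as well as directions. Normalized directions are used in convex minimization with function comparisons [7], but a general monotone operator has no objective function with which to measure progress.

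Here we discard both the error vector and the length of the step. Fix $\lambda>0$ and put $F=I-J_\lambda$. At a point $x_n$ that is not a zero, we observe only a unit vector $g_n$ with

$$\langle Fx_n,g_n\rangle\ge\cos\theta\,\|Fx_n\|. \tag{1.3}$$

Criterion (1.2), with $\lambda_n=\lambda$ and $\eta_n\le\sin\theta$, implies (1.3) for the direction of $x_n-\overline x_n$.

Following such directions can be harmful. If $\theta>0$ and $T$ is a small multiple of a planar rotation by a right angle, then (1.3) permits $\langle g_n,x_n\rangle<0$. Every step from $x_n$ along $-g_n$ then moves away from the zero.

We use instead a Cesàro mean of order $\alpha\in(0,1)$ of all past directions:

$$x_0=u,\qquad x_n=u-\rho\sum_{k=0}^{n-1}\frac{(n-k)^\alpha-(n-k-1)^\alpha}{n^\alpha}\,g_k,\qquad z_N=\frac1N\sum_{n=0}^{N-1}x_n. \tag{1.4}$$

This is a mean value method in the spirit of Mann [8]. We prove the following for monotone Lipschitz mappings $F:H\to H$ that have a zero.

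1. For every $\theta<\pi/2$, sufficiently large $\rho$, and $\alpha=c_0\cos\theta$, the mean of $\|Fx_0\|,\dots,\|Fx_{N-1}\|$ is $O(N^{-\alpha})$, and $\|Fz_N\|=O(N^{-\alpha/2})$. The constant $c_0$ is absolute (Theorem 3.1).
2. For affine $F$, the rate $\|Fz_N\|=O(N^{-\alpha})$ is attained for every $\alpha<1-2\theta/\pi$. In infinite dimensions no deterministic method has a worst-case exponent above $1-2\theta/\pi$ (Theorems 3.2 and 3.3).
3. If $\dim H\ge2$, a deterministic method that always converges to a zero, strongly or weakly,exists if and only if $\theta<\pi/4$ (Theorem 3.6).

The first statement covers all acute angles. At $\theta=\pi/2$, the answers could be a fixed vector orthogonal to the range of $F$.

The main difficulty is that monotonicity compares the vectors $Fx_n$, whose lengths are unknown and may differ by large factors. We weight each monotonicity inequality so that the harmonic mean of two such lengths appears. This mean is a positive definite kernel, and the problem reduces to a commutator estimate that does not involve $F$.

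Several tools have precedents. Fractional integration widens the stability sector of a linear system [9], and summing monotonicity inequalities over pairs of times is the idea of Zames and Falb [10]. Lemma 2.4 is a version of Murray's commutator theorem [11] with a constant that stays bounded as $\alpha\to0$. Theorem 3.3 adapts the potential-theoretic argument of Vasin and Gasnikov [12] for convex quadratics, together with the resisting oracle of Nemirovsky [13].

## 2. Preliminaries

A mapping $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. It is *firmly nonexpansive* if this inner product is at least $\|Fx-Fy\|^2$.

We use the following standard facts [14]. The firmly nonexpansive mappings are exactly the mappings $I-J_\lambda$ with $T$ maximal monotone, and the zeros of $I-J_\lambda$ are those of $T$. A continuous monotone $F$ is maximal monotone. Hence its zero set $Z$ is closed and convex, and $Fx_n\to0$ implies that all weak cluster points of $\{x_n\}$ lie in $Z$. If $Z\ne\emptyset$, then

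$$(I+tF)^{-1}x\longrightarrow P_Zx\quad\text{as }t\to\infty. \tag{2.1}$$

**Definition 2.1.** Let $0\le\theta<\pi/2$. A vector $g$ is a *$\theta$-direction* of $F$ at $x$ if either $Fx=g=0$, or

$$Fx\ne0,\qquad\|g\|=1,\qquad\langle Fx,g\rangle\ge\cos\theta\,\|Fx\|.$$

A *method* is a deterministic rule that chooses each query point from the previous answers, receives a $\theta$-direction at that point, and names an estimate after each answer.

Below, $C$ denotes an absolute constant, independent in particular of $\alpha$, $N$, and $H$. For $0<\alpha<1$, define

$$(\mathcal Cg)(t)=\frac{\alpha}{t^\alpha}\int_0^t(t-s)^{\alpha-1}g(s)\,ds,\qquad \beta(z)=\frac{\Gamma(1+\alpha)\Gamma(z)}{\Gamma(z+\alpha)}. \tag{2.2}$$

Then $\mathcal Ct^{z-1}=\beta(z)t^{z-1}$ for $\operatorname{Re}z>0$. In particular, $\mathcal C$ fixes constants.

**Lemma 2.2.** *Let $g(t)=g_n$ on $[n,n+1)$ for $0\le n<N$, where $\|g_n\|\le1$, and let $g(t)=0$ for $t\ge N$. Put $y=\mathcal Cg$.*

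(i) *We have $\|y(t)\|\le1$ and $\|y(t)-y(s)\|\le2((t-s)/t)^\alpha$ for $0<s<t$.*

(ii) *For almost every $t$,*

$$g(t)-y(t)=\frac{\sin\pi\alpha}{\pi}\int_0^t\frac{s^\alpha\,(y(t)-y(s))}{(t-s)^{1+\alpha}}\,ds, \tag{2.3}$$

*and the integrand is absolutely integrable over $0<s<t<N$.*

(iii) *The operator $\mathcal C$ is bounded on complex $L^2(0,N)$, and its numerical range lies in the sector $|\arg z|\le\alpha\pi/2$.*

*Proof.* (i) The kernel defining $y(t)$ is a probability density. On $(0,s)$ it is smaller than the kernel defining $y(s)$. The $L^1$ distance between the two is therefore twice the mass of the first on $(s,t)$, and this mass is $((t-s)/t)^\alpha$.

(ii) The function $y$ is a finite combination of the functions $(1-k/t)_+^\alpha$. It is thus absolutely continuous on $[0,N]$, and $\int_0^{N-h}\|y(s+h)-y(s)\|\,ds=O(h)$. This gives absolute integrability.

The function $Y(t)=t^\alpha y(t)/\Gamma(1+\alpha)$ is the Riemann–Liouville integral of $g$. Marchaud's inversion formula [15, Section 13] reads

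$$\Gamma(1-\alpha)g(t)=\frac{Y(t)}{t^\alpha}+\alpha\int_0^t\frac{Y(t)-Y(s)}{(t-s)^{1+\alpha}}\,ds.$$

Substitute $t^\alpha y(t)-s^\alpha y(s)=(t^\alpha-s^\alpha)y(t)+s^\alpha(y(t)-y(s))$. The resulting coefficient of $y(t)$ is $1$, as the case of constant $g$ shows. This gives (2.3).

(iii) The unitary substitution $h\mapsto e^{\tau/2}h(e^\tau)$ turns $\mathcal C$ on $L^2(0,\infty)$ into the Fourier multiplier $\beta(\frac12+i\xi)$. The series for $\Gamma'/\Gamma$ gives

$$|\arg\beta(\tfrac12+i\xi)|\le\int_0^\alpha\sum_{n\ge0}\frac{|\xi|}{(n+\frac12+r)^2+\xi^2}\,dr\le\frac{\alpha\pi}2\tanh(\pi|\xi|).$$

Compression to $L^2(0,N)$ preserves the sector. ∎

Let $\mathcal Mh$ be the Hardy–Littlewood maximal function of $\|h\|$. The next lemma collects the maximal theorem and the dyadic form of Carleson's lemma.

**Lemma 2.3** (see [16, Chapters I and II]).

(i) *We have $\|\mathcal Mh\|_2\le C\|h\|_2$. If $|\psi(r)|\le2^j(1+2^j|r|)^{-2}$ and $|\tau-\tau'|\le2^{-j}$, then $\|\psi*h(\tau')\|\le C\mathcal Mh(\tau)$.*

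(ii) *Let $a_I,c_I\ge0$ be indexed by the dyadic intervals, with $\sum_{I\subset J}c_I\le|J|$ for every dyadic $J$. Then $\sum_Ic_Ia_I\le\int\sup_{I\ni\tau}a_I\,d\tau$.*

**Lemma 2.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\alpha\le1/2$, and let $y$ be as in Lemma 2.2. For all bounded measurable $f:(0,N)\to\mathbb R$ and $\varphi:(0,N)\to H$,*

$$\left|\iint_{0<s<t<N}\frac{s^\alpha\,\langle f(s)\varphi(t)+f(t)\varphi(s),\,y(t)-y(s)\rangle}{(t-s)^{1+\alpha}}\,ds\,dt\right|\le C_0\|f\|_2\|\varphi\|_2. \tag{2.4}$$

*Proof.* We may project $\varphi$ onto the span of the $g_n$. By Lemma 2.2(ii) and dominated convergence, we may also assume that $f$ and $\varphi$ are smooth and compactly supported in $(0,N)$.

*Step 1* (logarithmic time). Replace $f,\varphi,y,g$ by $e^{\tau/2}f(e^\tau)$, $e^{\tau/2}\varphi(e^\tau)$, $y(e^\tau)$, $g(e^\tau)$, keeping their names. The $L^2$ norms of $f$ and $\varphi$ do not change, and the integral becomes

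$$\iint_{\mathbb R^2}\kappa(\tau-\tau')\,\langle\varphi(\tau),y(\tau)-y(\tau')\rangle\,f(\tau')\,d\tau'\,d\tau, \tag{2.5}$$

where $\kappa$ is odd and $\kappa(r)=e^{r/2}(e^r-1)^{-1-\alpha}$ for $r>0$.

The difference between $\kappa(r)$ and $\operatorname{sgn}(r)|r|^{-1-\alpha}e^{-|r|}$ is at most $C|r|^{-1/2}$ for $|r|\le1$, and at most $Ce^{-|r|/2}$ elsewhere. Since $\|y\|_\infty\le1$, it contributes at most $C\|f\|_2\|\varphi\|_2$.

Let $K$ be principal value convolution with $\operatorname{sgn}(r)|r|^{-1-\alpha}e^{-|r|}$. This kernel is odd, so it remains to bound

$$\Lambda(f,\varphi)=\int\langle y,\ \varphi\,Kf+f\,K\varphi\rangle\,d\tau. \tag{2.6}$$

The symbol of $K$ is

$$k(\xi)=-2i\,\Gamma(1-\alpha)\,\frac{\operatorname{Im}(1+i\xi)^\alpha}{\alpha},$$

and $y$ is obtained from $g$ by the multiplier $b(\xi)=\beta(1+i\xi)$. For $0\le n\le3$,

$$|k^{(n)}(\xi)|\le C(1+|\xi|)^{\alpha-n},\qquad|b^{(n)}(\xi)|\le C(1+|\xi|)^{-\alpha-n}. \tag{2.7}$$

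For $k$, use $\sin(\alpha\pi/2)\le\alpha\pi/2$ and $k'(\xi)=-2i\Gamma(1-\alpha)\operatorname{Re}(1+i\xi)^{\alpha-1}$. For $b$, Stirling's formula gives $|\beta(z)|\le C|z|^{-\alpha}$ when $|z|\ge1/2$ and $|\arg z|\le2\pi/3$, and Cauchy's estimates apply.

*Step 2* (two auxiliary estimates). Fix a smooth even function $\chi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. For $j\ge0$, let $S_j$ be the multiplier $\chi(2^{-j}\xi)$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$.

By (2.7), the three operators

$$h\mapsto2^{-j\alpha}K\Delta_jh,\qquad g\mapsto2^{j\alpha}\Delta_jy,\qquad g\mapsto2^{j(\alpha-1)}(\Delta_jy)'$$

have convolution kernels bounded by $C2^j(1+2^j|r|)^{-3}$. As $\alpha\le1/2$, summing the bounds for the third operator gives

$$\|(S_jy)'\|_\infty\le C2^{j(1-\alpha)}. \tag{2.8}$$

For $l\ge4$, put $Y_l=2^{l\alpha}(S_{l+2}-S_{l-3})y=\psi_l*g$. We claim that

$$\sum_{l\ge4}\int\|Y_l\|^2\|h_l\|^2\le C\int\sup_l\|h_l\|^2\qquad\text{whenever }h_l=S_lh_l. \tag{2.9}$$

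For a dyadic interval $I$ of length $2^{-l}$, $l\ge4$, let $c_I=\int_I\|Y_l\|^2$. Given $J$, split $g$ into its parts inside and outside $3J$. The functions $\widehat\psi_l$ are uniformly bounded and their supports have bounded overlap. By Plancherel's theorem, the inside part therefore contributes at most $C|J|$ to $\sum_{I\subset J}c_I$. The outside part contributes at most $C/(2^l|J|)$ to $\|Y_l\|$ on $J$. Hence $\sum_{I\subset J}c_I\le C|J|$.

Lemma 2.3(i) gives $\sup_I\|h_l\|\le C\mathcal M(\sup_j\|h_j\|)(\tau)$ for every $\tau\in I$. Now (2.9) follows from Lemma 2.3(ii) and the maximal theorem.

We also claim that, for Schwartz functions $h$,

$$\Big\|\sup_n\|S_nh\|\Big\|_2+\Big\|\sup_n2^{-n\alpha}\|KS_nh\|\Big\|_2\le C\|h\|_2. \tag{2.10}$$

The first term is covered by Lemma 2.3(i). For the second, put $w_j=2^{-j\alpha}K\Delta_jh$ and $w=\sum_jw_j$. Plancherel's theorem gives $\|w\|_2^2+\sum_j\|w_j\|_2^2\le C\|h\|_2^2$. Moreover,

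$$2^{-n\alpha}KS_nh=\sum_{j\le n}2^{(j-n)\alpha}w_j,\qquad\sum_{j\le n}w_j=S_{n+1}(w-w_{n+1}-w_{n+2}).$$

The weights in the first sum increase to $1$. By summation by parts, its norm is at most twice the supremum over $n$ of the norm of the second sum. That supremum is at most $C\mathcal M\big(\|w\|+(\sum_j\|w_j\|^2)^{1/2}\big)$, which proves (2.10).

*Step 3* (comparable frequencies). Write $f_l=\Delta_lf$ and $\varphi_j=\Delta_j\varphi$, and suppose that $|j-l|\le3$. In $\Lambda(f_l,\varphi_j)$, the Fourier supports allow us to replace $y$ by $S_{l+5}y$ and $K$ by $K\sum_{|i-l|\le4}\Delta_i$. The latter operator has an odd kernel $\kappa_l$ with

$$\int|r\,\kappa_l(r)|\,dr\le C2^{l(\alpha-1)}.$$

Returning to the form (2.5) and using (2.8), we get $|\Lambda(f_l,\varphi_j)|\le C\|f_l\|_2\|\varphi_j\|_2$. The sum of these terms is at most $C\|f\|_2\|\varphi\|_2$.

*Step 4* (separated frequencies). The remaining terms are

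$$\sum_{l\ge4}\Lambda(S_{l-4}f,\varphi_l)+\sum_{l\ge4}\Lambda(f_l,S_{l-4}\varphi).$$

In the $l$th term of the first sum, the function paired with $y$ has Fourier support in $2^{l-2}\le|\xi|\le2^{l+2}$. That term therefore equals

$$\int\big\langle Y_l,\ \varphi_l\,(2^{-l\alpha}KS_{l-4}f)+(2^{-l\alpha}K\varphi_l)\,S_{l-4}f\big\rangle.$$

Apply the Cauchy–Schwarz inequality in $l$ and $\tau$, keeping $Y_l$ with the factors that contain $f$. These factors are controlled by (2.9) and (2.10), while

$$\sum_l\big(\|\varphi_l\|_2^2+\|2^{-l\alpha}K\varphi_l\|_2^2\big)\le C\|\varphi\|_2^2.$$

So the first sum is bounded by $C\|f\|_2\|\varphi\|_2$. The second is treated in the same way, with $f$ and $\varphi$ interchanged. ∎

The last lemma is needed only for affine mappings. Its proof uses a Lyapunov factorization of the kind found in [17]. Operators on $L^2(0,N)$ act on $L^2((0,N);H)$ coordinatewise, with the same norm, and they commute with operators on $H$.

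**Lemma 2.5.** *Let $B$ be a bounded real operator on $L^2(0,N)$ whose complex numerical range lies in $|\arg z|\le\phi<\pi/2$. Let $M$ be a bounded linear monotone operator on $H$. Then*

$$\langle MBw,w\rangle\ge-\sin\phi\,\|MBw\|_2\|w\|_2\qquad\text{for all }w\in L^2((0,N);H).$$

*Proof.* It suffices to treat $B+\epsilon I$ and let $\epsilon\to0$. We may thus assume that $A=B^{-1}$ is bounded and strongly monotone. Its numerical range lies in the same sector. The operator

$$P=2\int_0^\infty e^{-sA}e^{-sA^*}\,ds$$

is positive and invertible, and $AP+PA^*=2I$. Hence $W=AP-I$ is skew-adjoint.

If $i\zeta$ lies in the spectrum of $W$ and $h_n$ are approximate unit eigenvectors, then

$$\langle APh_n,Ph_n\rangle=(1+i\zeta)\langle h_n,Ph_n\rangle+o(1).$$

Since $\langle h_n,Ph_n\rangle$ is bounded away from zero, $|\zeta|\le\tan\phi$. Thus $\|W\|\le\tan\phi$.

Put $q=P^{-1}Bw$. Then $w=q+Wq$ with $q\perp Wq$, so $\|Wq\|_2\le\sin\phi\,\|w\|_2$. The conclusion follows because

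$$\langle MBw,q\rangle=\langle MP^{1/2}q,P^{1/2}q\rangle\ge0.\qquad∎$$

## 3. Main Results

Put $c_0=1/(2C_0)$. For a sequence generated by (1.4), denote the mean residual by

$$\varepsilon_N=\frac1N\sum_{n=0}^{N-1}\|Fx_n\|.$$

**Theorem 3.1.** *Let $F:H\to H$ be monotone and $L$-Lipschitz, with a zero $p$ such that $\|u-p\|\le R$, where $L,R>0$. Let $0\le\theta<\pi/2$, and assume that*

(i) *$0<\alpha\le c_0\cos\theta$,*

(ii) *$\rho\ge4R/\cos\theta$.*

*Let $\{x_n\}$ be generated by (1.4), where each $g_n$ is an arbitrary $\theta$-direction of $F$ at $x_n$. Then, for every $N\ge1$,*

$$\varepsilon_N\le\frac{16L\rho}{\cos\theta}\,N^{-\alpha},\qquad\|Fz_N\|\le\frac{14L\rho}{\sqrt{\cos\theta}}\,N^{-\alpha/2}. \tag{3.1}$$

*In particular, every weak cluster point of the bounded sequence $\{z_N\}$ is a zero of $F$.*

*Proof.* Define $g$ and $y$ as in Lemma 2.2, and put

$$x(t)=u-\rho y(t),\qquad v(t)=Fx(t).$$

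Then $x(n)=x_n$ for $1\le n\le N$. We divide the proof into three steps.

*Step 1* (an inequality valid for arbitrary directions). We show that

$$\int_0^N\langle v,g\rangle\,dt\le\sigma\int_0^N\|v\|\,dt \tag{3.2}$$

with $\sigma=C_0\alpha/2+R/\rho$.

Fix $\epsilon>0$, and put $m=\|v\|+\epsilon$ and $\widehat v=v/m$. Monotonicity gives

$$\langle v(t),y(t)-y(s)\rangle\le\langle v(s),y(t)-y(s)\rangle.$$

The left side is therefore at most any convex combination of the two sides. With weights proportional to $m(s)$ and $m(t)$, respectively, we obtain

$$\langle v(t),y(t)-y(s)\rangle\le\frac{m(t)m(s)}{m(t)+m(s)}\,\langle\widehat v(t)+\widehat v(s),\,y(t)-y(s)\rangle. \tag{3.3}$$

For $r>0$, let $f_r=e^{-r/m}$. Then

$$\frac{m(t)m(s)}{m(t)+m(s)}=\int_0^\infty f_r(t)f_r(s)\,dr,\qquad\int_0^\infty\|f_r\|_2^2\,dr=\frac12\int_0^Nm\,dt. \tag{3.4}$$

Pair (2.3) with $v(t)$, integrate over $(0,N)$, and insert (3.3) and (3.4). Fubini's theorem applies by Lemma 2.2(ii) and the boundedness of $m$. For each $r$, we obtain the integral in (2.4) with $f=f_r$ and $\varphi=f_r\widehat v$. Since $\|\widehat v\|\le1$ and $\alpha\le1/2$, Lemma 2.4 yields

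$$\int_0^N\langle v,g-y\rangle\,dt\le\frac{\sin\pi\alpha}\pi\,C_0\int_0^\infty\|f_r\|_2^2\,dr\le\frac{C_0\alpha}2\int_0^Nm\,dt.$$

On the other hand, $\langle v,x-p\rangle\ge0$, so

$$\rho\langle v,y\rangle=\langle v,u-x\rangle\le\langle v,u-p\rangle\le R\|v\|.$$

Combining these estimates and letting $\epsilon\to0$ proves (3.2).

*Step 2* (the mean residual). By Lemma 2.2(i), for $t\in(n,n+1)$,

$$\|v(t)-Fx_n\|\le\delta_n:=2L\rho(n+1)^{-\alpha}.$$

For $n=0$, this follows from $\|y\|\le1$. Hence, on this interval,

$$\langle v,g\rangle\ge\cos\theta\,\|Fx_n\|-\delta_n,\qquad\|v\|\le\|Fx_n\|+\delta_n.$$

Whenever (3.2) holds with $0\le\sigma<\cos\theta$, it follows that

$$(\cos\theta-\sigma)\,\varepsilon_N\le\frac2N\sum_{n<N}\delta_n\le\frac{4L\rho}{1-\alpha}\,N^{-\alpha}. \tag{3.5}$$

Conditions (i) and (ii) give $\sigma\le\frac12\cos\theta$ and $\alpha\le\frac12$. This proves the first bound in (3.1).

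*Step 3* (the averaged point). Put $q=z_N-Fz_N/(2L)$. Since $\|Fz_N\|\le L(\rho+R)\le2L\rho$, we have $\|x_n-q\|\le3\rho$. Lipschitz continuity and monotonicity give

$$\frac{\|Fz_N\|^2}{4L}\le\langle Fq,z_N-q\rangle\le\frac1N\sum_{n<N}\langle Fx_n,x_n-q\rangle\le3\rho\,\varepsilon_N.$$

The second bound follows. ∎

For affine mappings, the admissible orders can be determined exactly.

**Theorem 3.2.** *Let $F,p,L,R$, and $\theta$ be as in Theorem 3.1, with $F$ affine. Replace (i) and (ii) by*

$$0<\alpha<1-\frac{2\theta}\pi,\qquad\rho\ge\frac{4R}\delta,\qquad\text{where }\ \delta=\cos\theta-\sin\frac{\alpha\pi}2>0.$$

*Then, for arbitrary $\theta$-directions $g_n$ in (1.4) and every $N\ge1$,*

$$\|Fz_N\|\le\varepsilon_N\le\frac{8L\rho}{(1-\alpha)\delta}\,N^{-\alpha}. \tag{3.6}$$

*Proof.* Write $Fx=M(x-p)$, and keep the notation $g,v,m$ of the preceding proof. With $w=g-(u-p)/\rho$, we have

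$$v=-\rho M\mathcal Cw,\qquad\|w(t)\|\le1+R/\rho.$$

By Lemma 2.2(iii), the operator $B=m^{-1/2}\mathcal Cm^{-1/2}$ satisfies the hypothesis of Lemma 2.5 with $\phi=\alpha\pi/2$. Applying that lemma to $m^{1/2}w$ gives

$$\int_0^N\langle v,w\rangle\le\sin\phi\left(\int_0^N\frac{\|v\|^2}m\right)^{1/2}\left(\int_0^Nm\|w\|^2\right)^{1/2}\le\sin\phi\left(1+\frac R\rho\right)\int_0^Nm.$$

Letting $\epsilon\to0$, we obtain (3.2) with $\sigma=\sin\phi+2R/\rho\le\cos\theta-\delta/2$. Now (3.5) bounds $\varepsilon_N$. Finally, $Fz_N$ is the mean of the vectors $Fx_n$. ∎

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $0\le\theta<\pi/2$, $u\in H$, $R>0$, and $N\ge1$. For every method, there are an affine firmly nonexpansive $F$ with a zero at distance $R$ from $u$, and $\theta$-directions of $F$ at the query points, such that the estimate $z$ after $N$ answers satisfies*

$$\|Fz\|\ge\frac{\cos^2\theta}{15}\,R\,(N+1)^{-(1-2\theta/\pi)}. \tag{3.7}$$

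*Proof.* We may take $u=0$.

*Step 1* (a model operator). Put $a=1-2\theta/\pi$ and $s_0=1/(N+1)$. On $\operatorname{Re}s\ge0$, define

$$B(s)=s_0^a-s^a,\qquad G=\frac B{1+B}.$$

For $s=i\omega$, also define

$$M=\cos\theta\,e^{i\theta\operatorname{sgn}\omega}B,\qquad\Phi=\frac M{1+M}.$$

For $\omega\ne0$, we have $\operatorname{Re}M=s_0^a\cos^2\theta$ and $|M-B|=\sin\theta\,|B|$. Consequently,

$$\operatorname{Re}\Phi\ge|\Phi|^2,\qquad|\Phi-G|\le\sin\theta\,|G|,\qquad|\Phi|\ge\tfrac12s_0^a\cos^2\theta. \tag{3.8}$$

Let $\nu$ be the Poisson probability measure of $s_0$ on the imaginary axis. Regard $H_0=L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $p_0$ be the constant function $R$. By (3.8), the mapping $h\mapsto\Phi\cdot(h-p_0)$ is firmly nonexpansive, and normalizing $G\cdot(h-p_0)$ gives a $\theta$-direction at each $h\ne p_0$.

Let $E_n$ be the real span of $G,\dots,G^n$, with $E_0=\{0\}$. If $h\in E_N$, then $p_0-h=Rq(G)$ for a polynomial $q$ of degree at most $N$ with $q(0)=1$.

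The only pole of $G$ is a simple one at $s_1=(1+s_0^a)^{1/a}>1$. Therefore

$$q(G(s))\left(\frac{s_1-s}{s_1+s}\right)^N$$

is bounded and analytic in the right half-plane, with boundary modulus $|q(G)|$. Since $G(s_0)=0$, Poisson's formula gives

$$\|p_0-h\|\ge R\left(\frac{s_1-s_0}{s_1+s_0}\right)^N\ge R\left(\frac N{N+2}\right)^N\ge Re^{-2}. \tag{3.9}$$

*Step 2* (embedding). Denote the queries by $q_0,\dots,q_{N-1}$. We build a linear isometry $U:H_0\to H$ as the method runs.

When $q_n$ is received, $U$ is already defined on $E_n$. Extend it so that $E_{n+1}\ominus E_n$ is mapped orthogonally to $q_0,\dots,q_n$. Put $h_n=(U|_{E_n})^*q_n$. Then $G\cdot(h_n-p_0)\in E_{n+1}$, and we answer with its normalized image under $U$.

After $z$ is named, extend $U$ so that $H_0\ominus E_N$ is mapped orthogonally to $z$ and to all the queries. Then $U^*q_n=h_n$ and $U^*z\in E_N$. All answers are thus $\theta$-directions of the firmly nonexpansive mapping

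$$Fx=U\big(\Phi\cdot(U^*x-p_0)\big),$$

which vanishes at $Up_0$. Since $2e^2<15$, (3.8) and (3.9) imply (3.7). ∎

*Remark 3.4.* In infinite dimensions, let $e(\theta)$ be the supremum of the exponents $a$ for which some method guarantees $\|Fz\|=O(LRN^{-a})$ after $N$ answers, uniformly over the mappings of Theorem 3.1. We have proved that

$$\frac{c_0}2\cos\theta\le e(\theta)\le1-\frac{2\theta}\pi\le\cos\theta.$$

The corresponding exponent for affine mappings equals $1-2\theta/\pi$. We have not computed $c_0$, and we do not know the exact value of $e(\theta)$.

**Corollary 3.5.** *Let $T$ be maximal monotone with a zero within distance $R>0$ of $u$. Fix $\lambda>0$ and $\theta\in[0,\pi/2)$. Run (1.4) with $\alpha=c_0\cos\theta$, $\rho=4R/\cos\theta$, and $\theta$-directions $g_n$ of $I-J_\lambda$ at $x_n$. Then*

$$\lambda\operatorname{dist}(0,TJ_\lambda z_N)\le\|z_N-J_\lambda z_N\|\le\frac{56R}{\cos^{3/2}\theta}\,N^{-\alpha/2}.$$

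*In particular, if (1.2) holds with $\lambda_n=\lambda$ and $\eta_n\le\sin\theta$, one may use the direction of $x_n-\overline x_n$ without knowing $e_n$.*

*Proof.* Apply Theorem 3.1 to $F=I-J_\lambda$ with $L=1$, and use $Fz\in\lambda TJ_\lambda z$. Under (1.2), $\overline x_n=J_\lambda(x_n+e_n)$, so

$$\|Fx_n-(x_n-\overline x_n)\|\le\|e_n\|\le\sin\theta\,\|x_n-\overline x_n\|.$$

Thus $Fx_n$ and $x_n-\overline x_n$ either both vanish or make an angle of at most $\theta$. ∎

If the zero is unique, Theorem 3.1 gives weak convergence for every acute angle. Without uniqueness, the threshold is halved. The convergent method below revises each of its guesses finitely often, as in Gold's limiting recursion [18]. It relies on enumeration, and we claim no rate for it.

**Theorem 3.6.**

(i) *Let $0\le\theta<\pi/4$. There is a method whose estimates converge strongly to a zero of $F$, for every monotone Lipschitz $F:H\to H$ that has a zero and every choice of $\theta$-directions.*

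(ii) *Let $\pi/4\le\theta<\pi/2$ and $\dim H\ge2$. For every method, there are a proper convex lower semicontinuous $f$, with a minimizer of norm at most $\sqrt2$, and $\theta$-directions of $F=I-(I+\partial f)^{-1}$ for which the estimates do not converge weakly to a minimizer.*

*Proof of* (i). Let $Z$ be the zero set of $F$.

*Step 1* (the queries). Enumerate all finitely supported rational sequences as $c^{(0)},c^{(1)},\dots$, allowing repetitions, so that $c^{(n)}_k=0$ for $k\ge n$. Query $q_n=\sum_kc_k^{(n)}g_k$, and call the answer $g_n$. If some answer is zero, output that query from then on. Assume that this never happens.

The queries are dense in a closed subspace $E$ that contains all the answers. The mapping $F_E=P_EF|_E$ is monotone and Lipschitz. Since $g_n\in E$, it is also a $\theta$-direction of $F_E$ at $q_n$, and $\|F_Eq_n\|\ge\cos\theta\,\|Fq_n\|$. By continuity,

$$\|F_Ex\|\ge\cos\theta\,\|Fx\|\qquad\text{for all }x\in E.$$

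So the zero set of $F_E$ is $Z\cap E$, and normalizing $F_Ex$ gives a $\theta$-direction of $F$ at any $x\in E\setminus Z$. With these directions and $u=0$, the iterates of Theorem 3.1 stay in $E$. Hence $Z\cap E\ne\emptyset$. Write $d(x)=\operatorname{dist}(x,Z\cap E)$.

*Step 2* (an observable substitute for the distance). For $x\in E$, set

$$D_n(x)=\max\Big\{\|x-q_i\|:\ i\le n,\ \langle g_i,x-q_i\rangle\ge\|x-q_i\|/\sqrt2\Big\},$$

with $\max\emptyset=0$. Let $D(x)$ be the increasing limit of $D_n(x)$. We claim that

$$d(x)\le D(x)\le\frac{d(x)}{\cos(\theta+\pi/4)}. \tag{3.10}$$

If $i$ is admitted in the maximum and $p\in Z\cap E$, then

$$\cos(\theta+\pi/4)\,\|Fq_i\|\,\|x-q_i\|\le\langle Fq_i,x-q_i\rangle\le\langle Fq_i,x-p\rangle.$$

This proves the upper bound.

For the lower bound, let $x\notin Z$ and $x_t=(I+tF_E)^{-1}x$. Then $x-x_t=tF_Ex_t\ne0$. If $q_i$ is close enough to $x_t$, the angle between $x-q_i$ and $F_Eq_i$ is less than $\pi/4-\theta$, so $i$ is admitted. Thus $D(x)\ge\|x-x_t\|$, and (2.1) completes the proof of (3.10).

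*Step 3* (selection). Let $i_0$ be the least index with $D(q_{i_0})\le1$. Given $i_k$, let $i_{k+1}$ be the least $i$ such that

$$D(q_i)\le2^{-k-1},\qquad\|q_i-q_{i_k}\|\le2^{1-k}. \tag{3.11}$$

These indices exist by (3.10) and density. Indeed, a point of $Z\cap E$ lies within $2^{-k}$ of $q_{i_k}$, and all queries close enough to it satisfy (3.11). The points $q_{i_k}$ converge to some $p\in Z$, and $\|q_{i_k}-p\|\le2^{2-k}$.

At time $n$, the method constructs the same chain with $D_n$ in place of $D$, using only indices $i\le n$. It stops when no index qualifies or when $k=n$. It outputs the last point of the chain, or $0$ if the chain is empty.

For each fixed $k$, this chain eventually begins with $i_0,\dots,i_k$. This follows by induction on $k$. The correct index qualifies once it is available, because $D_n\le D$. Each of the finitely many smaller indices is eventually rejected, because $D_n\uparrow D$. From then on, the output is within $2^{2-k}$ of $q_{i_k}$, and hence within $2^{3-k}$ of $p$.

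*Proof of* (ii). We work in $\mathbb R^2$ and write $x=(\xi_1,\xi_2)$. In a larger space, let $f$ depend only on two orthonormal coordinates. All answers have the form $(a,b)/\sqrt2$ with $a,b\in\{-1,1\}$. Such an answer is a $\theta$-direction whenever $Fx$ is nonzero and lies in the corresponding closed quadrant.

Maintain a nondegenerate closed interval, initially $[0,1]$. At each query, shrink it to a nondegenerate closed interval that excludes $\xi_2$. Take $b=1$ if $\xi_2$ lies above it, and $b=-1$ otherwise. If $\zeta$ belongs to all these intervals, then $\xi_2\ne\zeta$ and $b=\operatorname{sgn}(\xi_2-\zeta)$ at every query.

Proceed in phases, with alternating signs $\epsilon=\pm1$. Take $a=\operatorname{sgn}\xi_1$ if $|\xi_1|>1$, and $a=\epsilon$ otherwise. End the phase as soon as the first coordinate of a new estimate, multiplied by $\epsilon$, is at most $-1/2$.

If every phase ends, the first coordinates of the estimates do not converge. All answers are then valid for $F=I-P_S$, where $S=[-1,1]\times\{\zeta\}$. Here $f$ is the indicator function of $S$.

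Suppose instead that a phase with sign $\epsilon$ never ends. Put $p=(-\epsilon,\zeta)$. For $\delta>0$, let $Q$ be the rhombus with vertices $(\pm\delta^2,0)$ and $(0,\pm\delta)$, and take

$$f(x)=\max_{w\in Q}\langle w,x-p\rangle,\qquad Fx=P_Q(x-p).$$

The only minimizer of $f$ is $p$, and the estimates do not converge to it.

By the symmetries of $Q$, each coordinate of $Fx$ is zero or has the sign of the same coordinate of $x-p$. So all answers in the last phase are valid. Moreover,

$$Fx=(0,\delta\operatorname{sgn}(\xi_2-\zeta))\quad\text{if }\ |\xi_2-\zeta|\ge\delta+\delta|\xi_1+\epsilon|.$$

For small $\delta$, this holds at the finitely many earlier queries, so their answers are valid too. ∎

## 4. Applications

Under strong monotonicity, restarting (1.4) gives linear convergence for every acute angle, however large the condition number is.

**Theorem 4.1.** *Let $F:H\to H$ be $L$-Lipschitz and $\mu$-strongly monotone, with zero $p$. Let $\|u_0-p\|\le R$ with $R>0$, and let $0\le\theta<\pi/2$. Put*

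$$\alpha=c_0\cos\theta,\qquad N=\left\lceil\left(\frac{128L}{\mu\cos^2\theta}\right)^{1/\alpha}\right\rceil.$$

*Let $u_{k+1}$ be the point $z_N$ produced by (1.4) with $u=u_k$, $\rho=2^{2-k}R/\cos\theta$, and arbitrary $\theta$-directions. Then $\|u_k-p\|\le2^{-k}R$ for all $k$.*

*Proof.* Strong monotonicity gives $\mu\|x_n-p\|\le\|Fx_n\|$. If the claim holds for $k$, then Theorem 3.1 yields

$$\|u_{k+1}-p\|\le\frac{\varepsilon_N}\mu\le\frac{64L}{\mu\cos^2\theta}\,N^{-\alpha}\,2^{-k}R\le2^{-k-1}R.\qquad∎$$

**Theorem 4.2.** *Let $f:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ have an $L$-Lipschitz gradient, and be $\mu$-strongly convex in its first variable and $\mu$-strongly concave in its second. Put $d=d_1+d_2$. Suppose that a point within distance $R$ of the saddle point is given, and that a query reveals only the signs of the $d$ partial derivatives. For $0<\epsilon<R$, a point within distance $\epsilon$ of the saddle point can be found with*

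$$\left\lceil\left(\frac{128\,dL}\mu\right)^{\sqrt d/c_0}\right\rceil\left\lceil\log_2\frac R\epsilon\right\rceil$$

*queries.*

*Proof.* The mapping $F=(\nabla_1f,-\nabla_2f)$ is $L$-Lipschitz and $\mu$-strongly monotone. If $Fx\ne0$, its normalized sign vector $g$ satisfies

$$\langle Fx,g\rangle\ge\frac{\|Fx\|_1}{\sqrt d}\ge\frac{\|Fx\|}{\sqrt d}.$$

Apply Theorem 4.1 with $\cos\theta=1/\sqrt d$. ∎
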